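# Linear Convergence of Hybrid Alternating Minimization for the Euler Elastica Model with Generic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid alternating minimization (HALM) algorithm for the Euler Elastica (EE) model is known to converge to a critical point of a penalized discrete energy. We quantify this convergence for almost every observed image. From every starting point, the image errors are summable. Under the Neumann boundary condition, the limit is either a strict saddle or a local minimizer, and local minimizers are reached at a linear rate. The same holds under the periodic condition when the limit has a strictly inactive row and column. After an arbitrarily small random offset in the penalty term, HALM almost surely converges linearly from every starting point, for any given image and either boundary condition. The main tool is a dimension count along the antidiagonals of the grid. An example shows that some genericity is necessary: on an $N\times N$ grid, reducing an error of size $\epsilon$ by a fixed factor can require at least a constant times $\epsilon^{-2^{N-2}}$ iterations.

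**Key words.** Euler Elastica; Hybrid alternating minimization; Linear convergence; Łojasiewicz exponent; Generic nondegeneracy

**MSC codes.** 65K10; 68U10; 90C26; 14P10

## 1. Introduction

The Euler Elastica (EE) model restores a noisy image $f$ on $\Omega\subset\mathbb R^2$ by solving

$$\min_u\int_\Omega\Big(a+b\Big(\operatorname{div}\frac{\nabla u}{|\nabla u|}\Big)^2\Big)|\nabla u|+\frac12\int_\Omega(u-f)^2,\qquad a,b>0.\tag{1.1}$$

Its regularizer measures the length and curvature of level lines. It is nonconvex, and the normal to a level line is undefined where the image is flat.

Early methods for (1.1) follow the gradient flow, explicitly [7] or by discrete gradients [17]. Others convexify a lifted energy [6]. Among splitting methods, Tai, Hahn, and Chung [20] used an augmented Lagrangian, and Deng, Glowinski, and Tai [9] used a Lie scheme. He, Wang, and Chen [12] proved convergence of a penalty method for a smoothed model.

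Liu, Sun, Tai, Wang, and Chang [14] wrote $\nabla u=q\vec n$ with $q\ge0$ and $|\vec n|=1$, penalized this relation, and obtained the HALM algorithm. Their main theorem uses the Kurdyka–Łojasiewicz (KL) framework of [5] to show that the iterates have finite length and converge to a critical point. Convergence theorems of the same kind were later obtained for related bilinear models by Su, Wu, Chang, and Liu [19] and by Su [18].

A rate follows once the Łojasiewicz exponent at the limit is known, and the exponent $1/2$ gives linear convergence [1, 3, 13]. To our knowledge this exponent has not been determined for the EE energy. Drusvyatskiy, Ioffe, and Lewis [11] proved that a semialgebraic function has finitely many, nondegenerate critical points after a generic linear perturbation in *all* variables. Davis and Drusvyatskiy [8] derived a corresponding alternative between minimizers and strict saddles. These results do not apply here. The image $f$ perturbs only $u$, and critical points remain nonisolated because normals can rotate freely in flat regions.

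This paper strengthens the theorem of [14] in three ways.

1. For almost every $f$, every HALM sequence satisfies $\sum_k\|u^k-u^*\|<\infty$. The theorem of [14] gives this only for the increments.
2. For almost every $f$, the limit is a strict saddle or a local minimizer, and in the second case HALM converges linearly. This holds for every limit under the Neumann condition. Under the periodic condition it holds for limits with a strictly inactive row and column.
3. For every $f$ and almost every fixed offset in the penalty term, however small, every HALM sequence converges linearly under either boundary condition.

The first two statements leave the algorithm unchanged, and they hold with probability one under additive Gaussian noise. We do not prove the linear rate without an offset in two cases: periodic limits with no such row and column, and strict saddles at which strict complementarity fails at two or more pixels.

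The passage from a Morse–Bott normal form to a linear rate is classical; see [1, 16]. The new step is to obtain that normal form from the genericity of $f$ alone. We treat the bending moments as parameters and solve the stationarity equations one antidiagonal at a time. Each degeneracy then removes a parameter.

Section 2 sets up the discrete model. Section 3 recalls HALM and proves the first two statements. Section 4 treats the offset and another curvature model. Section 5 gives the example of slow convergence, and section 6 concludes.

## 2. Model reformulation and discretization

### 2.1. Discretization and penalty relaxation

Let $N\ge3$ and $M=N^2$. An image is a vector in $\mathbb R^M$ indexed by the nodes $\{1,\dots,N\}^2$. Put $P_0=\{1,\dots,N-1\}^2$. On a set $P$ of *pixels*, define

$$(Du)_i=(u_{i+e_1}-u_i,\ u_{i+e_2}-u_i),\qquad \operatorname{div}=-D^{\mathrm T}.$$

We consider two boundary conditions.

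* **Periodic**, the default in [14]. Here $P$ consists of all nodes, with indices taken modulo $N$.
* **Neumann**, in zero-flux form. Here $P=P_0$, and fields on $P$ are extended by zero. A Neumann variant is used in [14] without a specified stencil, and our statements refer to this one.

Write $n_i=(x_i,y_i)=(\cos\theta_i,\sin\theta_i)$ and $n_i^\perp=(-y_i,x_i)$. The discrete curvature is

$$\kappa_i=(\operatorname{div}n)_i=x_i+y_i-w_i,\qquad w_i=x_{i-e_1}+y_{i-e_2}.$$

We call $i-e_1,i-e_2$ the *lower neighbors* of $i$, and $i+e_1,i+e_2$ its *upper nodes*. With $\phi(\kappa)=a+b\kappa^2$, $\alpha>0$, and $(qn)_i=q_in_i$, the penalized energy of [14] is

$$E(z)=\sum_{i\in P}\phi(\kappa_i)q_i+\frac12\|u-f\|^2+\frac\alpha2\|Du-qn\|^2,\tag{2.1}$$

where $z=(u,n,q)$ is subject to $|n_i|=1$ and $q_i\ge0$. Critical points and local minimizers refer to these constraints.

A critical point $z^*$ is a *strict saddle* if some feasible Lipschitz curve with $z(0)=z^*$ satisfies $E(z(t))\le E(z^*)-ct^2$ for small $t\ge0$. Throughout, $c$ and $C$ denote positive constants.

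### 2.2. Elimination of the magnitude

Put

$$\psi=\phi/\alpha,\qquad g=Du,\qquad Q_i=g_i\cdot n_i-\psi(\kappa_i).$$

The minimum of $E$ over $q\ge0$ is attained at $q=Q_+=\max(Q,0)$ and equals

$$F(u,n)=\frac12\|u-f\|^2+\frac\alpha2\|g\|^2-\frac\alpha2\|Q_+\|^2.$$

This function is $C^1$ and semialgebraic. Derivatives with respect to the normals are taken in the angles $\theta$.

Define the *bending moment* $m\in\mathbb R^M$ by $m_i=q_i\psi'(\kappa_i)$ on $P$ and zero elsewhere. With $q=Q_+$,

$$\nabla_uF=u-f+\alpha D^{\mathrm T}(g-qn),\qquad \partial_{\theta_j}F=-\alpha\,n_j^\perp\cdot\big(q_jg_j+(Dm)_j\big).\tag{2.2}$$

The critical points of $E$ are exactly the triples $(u,n,Q_+)$ with $\nabla F(u,n)=0$. At such a point we distinguish the following sets of pixels.

| Set | Name | Definition |
|---|---|---|
| $\mathcal A$ | active | $Q_i>0$ |
| $\mathcal C$ | curved | $i\in\mathcal A$ and $\kappa_i\ne0$ |
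| $\mathcal S$ | straight | $i\in\mathcal A$ and $\kappa_i=0$ |
| $\mathcal T$ | tied | $i\notin\mathcal A$ and $i$ has an upper node in $\mathcal C$ |
| $\mathcal L$ | loose | $i\notin\mathcal V:=\mathcal A\cup\mathcal T$ |
| $\mathcal W$ | threshold | $Q_i=0$ |

Threshold pixels are those where strict complementarity fails. They may be tied or loose.

We call a critical point *planar* if $\mathcal A\cup\mathcal W\subset P_0$, possibly after a cyclic shift in the periodic case. Under the Neumann condition every critical point is planar. Under the periodic condition, planarity means that $Q<0$ on some row and some column.

## 3. The HALM algorithm and its convergence rate

### 3.1. Hybrid alternating minimization

From any feasible $z^0$, HALM computes

$$\begin{aligned}
u^{k+1}&=(I+\alpha D^{\mathrm T}D)^{-1}\big(f+\alpha D^{\mathrm T}(q^kn^k)\big),\\
n_i^{k+1}&\in\operatorname{Proj}\big(n_i^k-\tau_k\nabla_{n_i}E(u^{k+1},n^k,q^k)\big),\\
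q^{k+1}&=Q_+(u^{k+1},n^{k+1}).
\end{aligned}\tag{3.1}$$

Here $\operatorname{Proj}$ is the projection onto the unit circle, and $\nabla_nE$ is the Euclidean gradient of (2.1). Let $L_n(q)$ be the Lipschitz constant of $n\mapsto\nabla_nE$. We assume

$$\tau_k\ge\underline\tau,\qquad 1/\tau_k\ge L_n(q^k)+\sigma\tag{3.2}$$

for some $\underline\tau,\sigma>0$. This is the step size condition of [14], with the uniform margins required by the argument of [5].

### 3.2. Convergence analysis of HALM

We first record the known convergence result.

**Lemma 3.1** (cf. [14]). *A HALM sequence satisfies*

$$E(z^k)-E(z^{k+1})\ge c\|z^{k+1}-z^k\|^2,\qquad \|\nabla F(u^{k+1},n^{k+1})\|\le C\|z^{k+1}-z^k\|.\tag{3.3}$$

*It has finite length and converges to a critical point.*

*Proof.* By strong convexity and the descent lemma, the three steps lower $E$ by at least

$$\tfrac12\|u^{k+1}-u^k\|^2,\qquad \tfrac\sigma2\|n^{k+1}-n^k\|^2,\qquad \tfrac\alpha2\|q^{k+1}-q^k\|^2.$$

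Since $E$ is coercive on the feasible set, the sequence is bounded. The first two steps also give $\nabla_uE(u^{k+1},n^k,q^k)=0$ and

$$(n_i^{k+1})^\perp\cdot\nabla_{n_i}E(u^{k+1},n^k,q^k)=\tau_k^{-1}(n_i^{k+1})^\perp\cdot(n_i^k-n_i^{k+1}).$$

The second inequality follows because $\nabla E$ is Lipschitz on bounded sets and $\nabla F(u^{k+1},n^{k+1})=\nabla_{(u,\theta)}E(z^{k+1})$. As $q^{k+1}$ is optimal, it also bounds a subgradient of the constrained energy. The last assertion is then the KL convergence theorem [2, Theorem 2.9]. ∎

A property holds for *generic* $f$ if it holds outside a semialgebraic set of dimension less than $M$. Such a set has measure zero. We use semialgebraic choice, the semialgebraic Sard theorem, and the following two facts.

* **Dimension** [4, 10]. Semialgebraic maps do not increase dimension, and those with finite fibers preserve it. Thus a semialgebraic set has dimension at most $d$ if $d$ semialgebraic parameters determine its points up to finitely many choices.
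* **Puiseux expansion with parameters** [15]. Let $U$ be nonempty and open, and let $\omega$ be a bounded semialgebraic map on $U\times(0,1)$. There are a nonempty open $U'\subset U$, an integer $r\ge1$, and $\epsilon>0$ such that $\omega(f,t^r)$ extends analytically from $U'\times(0,\epsilon)$ to $U'\times(-\epsilon,\epsilon)$.

The next lemma uses the argument familiar from proofs of Thom's regularity condition.

**Lemma 3.2.** *For generic $f$, every critical point $v^*=(u^*,n^*)$ of $F$ has a neighborhood on which*

$$\|u-u^*\|\le C\|\nabla F(u,n)\|.$$

*Proof.* The set of $f$ for which this fails is semialgebraic. Suppose it contains a nonempty open set $U$. Choose semialgebraically a critical point $v^*(f)$ and points $v(f,s)=(u(f,s),n(f,s))$, $0<s<1$, with

$$\|v-v^*\|<s,\qquad \|\nabla F(v;f)\|<s\|d\|,\qquad d:=u(f,s)-u^*(f).$$

Put $e=F(v;f)-F(v^*;f)$. After shrinking $U$ and substituting $s=t^r$, the maps $v$, $d$, and $e$ are analytic on $U\times(-\epsilon,\epsilon)$.

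Since $d\ne0$ for $t>0$, there is a largest $p$ such that $t^p$ divides $d$. For each $f$ we then have $\nabla F(v;f)=O(t^{p+1})$ as $t\downarrow0$, so $\partial_te=O(t^{p+1})$. As $e(f,0)=0$, it follows that $t^{p+1}$ divides $e$, and hence also $\nabla_fe$.

On the other hand, $\nabla_fF=f-u$ and $v^*$ is critical, so the chain rule gives

$$\nabla_fe=-d+O(\|\nabla F(v;f)\|).$$

Thus $d=O(t^{p+1})$ for every $f\in U$, which contradicts the choice of $p$. ∎

For a linear rate we must also control the normals. Fix disjoint sets $\mathcal C,\mathcal S\subset P$. They determine $\mathcal A,\mathcal T,\mathcal V,\mathcal L$, and there are finitely many choices. In Lemmas 3.3–3.7 we regard $q$ and $m$ as the following smooth functions:

$$q_i=\begin{cases}g_i\cdot n_i-\psi(\kappa_i),&i\in\mathcal C,\\ g_i\cdot n_i-\psi(0),&i\in\mathcal S,\\0,&\text{otherwise,}\end{cases}\qquad m_i=\begin{cases}q_i\psi'(\kappa_i),&i\in\mathcal C,\\0,&\text{otherwise.}\end{cases}$$

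They depend only on $(u,\theta_{\mathcal V})$, and they agree with the earlier definitions at a critical point with these sets. Put

$$p=qn,\qquad \Phi=\tfrac12\|q\|^2,\qquad F_0(u,\theta_{\mathcal V})=\tfrac12\|u-f\|^2+\tfrac\alpha2\|g\|^2-\alpha\Phi.$$

Let $\Sigma$ be the set of $(u,n_{\mathcal V})$ such that $q_i>0$ on $\mathcal A$, $\kappa_i\ne0$ on $\mathcal C$, and

$$\partial_{\theta_j}\Phi=n_j^\perp\cdot\big(q_jg_j+(Dm)_j\big)=0\qquad(j\in\mathcal V).\tag{3.4}$$

The set $\Sigma$ does not depend on $f$. By (2.2), a critical point with the given $\mathcal C,\mathcal S$ yields a point of $\Sigma$ at which $\nabla F_0=0$, and

$$f=\Psi(u,n_{\mathcal V}):=u+\alpha D^{\mathrm T}(g-p).$$

Consequently, for generic $f$, the critical points avoid any given semialgebraic subset of $\Sigma$ of dimension less than $M$.

**Lemma 3.3.** *Suppose that at a critical point $z^*$, with energy $E^*$, the Hessian $\nabla^2F_0$ is invertible and $\partial_{\theta_{\mathcal L}}(\kappa_{\mathcal S},Q_{\mathcal W})$ is surjective. Then, near $(u^*,n^*)$,*

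$$|F-E^*|\le C\|\nabla F\|^2.\tag{3.5}$$

*Moreover, either $z^*$ is a strict saddle, or it is a local minimizer and $\mathcal W=\emptyset$.*

*Proof.* By surjectivity, the functions $v=(u,\theta_{\mathcal V})$, $\kappa_{\mathcal S}$, and $Q_{\mathcal W}$ can be completed to a local chart. With $\chi=\psi-\psi(0)$, in this chart

$$F=G(v,\kappa_{\mathcal S})-\frac\alpha2\|(Q_{\mathcal W})_+\|^2,\qquad G=F_0(v)+\alpha\sum_{i\in\mathcal S}\Big(q_i(v)\chi(\kappa_i)-\tfrac12\chi(\kappa_i)^2\Big).$$

At the critical point, $\nabla^2G$ is block diagonal with blocks $\nabla^2F_0$ and $\alpha\psi''(0)\operatorname{diag}(q^*_{\mathcal S})$. It is therefore invertible, so $|G-E^*|\le C\|\nabla G\|^2$ nearby. In the chart we also have

$$\|\nabla F\|^2=\|\nabla G\|^2+\alpha^2\|(Q_{\mathcal W})_+\|^2,$$

and (3.5) follows.

If $\mathcal W\ne\emptyset$ or $\nabla^2G$ has a negative eigenvalue, then $F$ decreases quadratically along a ray of the chart. Setting $q=Q_+$ along that ray shows that $z^*$ is a strict saddle. Otherwise $E\ge F\ge E^*$ nearby. ∎

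We now verify these hypotheses. On $\Sigma$, a tied pixel $j$ has $(Dm)_j=(m_{j+e_1},m_{j+e_2})\ne0$. Hence (3.4) gives

$$n_j=\pm(Dm)_j/|(Dm)_j|\qquad(j\in\mathcal T).\tag{3.6}$$

For an active pixel, (3.4) and the definition of $q_i$ give

$$g_i=\big(q_i+\psi(\kappa_i)\big)n_i-\frac{n_i^\perp\cdot(Dm)_i}{q_i}\,n_i^\perp,\tag{3.7}$$

where $\kappa_i$ is read as $0$ for $i\in\mathcal S$.

Let $\gamma_i(\theta)\in\mathbb R^2$ be the right side of (3.7), viewed as a function of $\theta=\theta_i$ with $m$ fixed. For $i\in\mathcal S$ we also fix $q_i$. For $i\in\mathcal C$ we fix $w_i$ and substitute

$$\kappa_i=\cos\theta+\sin\theta-w_i,\qquad q_i=m_i/\psi'(\kappa_i).$$

**Lemma 3.4.** *For all values of the fixed quantities, with $m_i\ne0$ on $\mathcal C$ and $q_i>0$ on $\mathcal S$, each component of $\gamma_i$ takes every value finitely often on the circle. Its derivative has finitely many zeros.*

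*Proof.* By semialgebraicity, it suffices to show that neither component is constant on an arc.

For $i\in\mathcal S$, the curve $\gamma_i$ is a trigonometric polynomial. Its odd part under $n_i\mapsto-n_i$ is $(q_i+\psi(0))n_i$, so neither component is constant.

For $i\in\mathcal C$, continue $\gamma_i$ to complex $\theta$. The equations $x+y=w_i$ and $x^2+y^2=1$ reduce to $2x^2-2w_ix+w_i^2-1=0$, which always has a nonzero root. Hence there is $\theta_*\in\mathbb C$ with $\kappa_i=0$ and $\cos\theta_*\ne0$. As $\theta\to\theta_*$, the term $m_i\cos\theta/\psi'(\kappa_i)$ in the first component is unbounded, while all other terms stay bounded. The second component is treated by exchanging $x$ and $y$. ∎

The *level* of a node is the sum of its two coordinates. For $K\subset P_0$, a *run* is a maximal string $i,\ i+(1,-1),\ i+2(1,-1),\dots$ in $K$. A run of $l$ pixels has $l+1$ upper nodes, and different runs have no upper node in common. Call a node *free* if it is not an upper node of any pixel of $K$. Then

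$$|K|+\#\{\text{runs}\}+\#\{\text{free nodes}\}=M.\tag{3.8}$$

Let $\Sigma_0\subset\Sigma$ consist of the points at which some $i\in\mathcal A$ satisfies $x_iy_i=0$ or $\gamma_{i,2}'(\theta_i)=0$.

**Lemma 3.5.** *If $\mathcal A\subset P_0$, then $\dim\Sigma_0<M$.*

*Proof.* Take $K=\mathcal A$ and select a starting pixel in each run. Consider these parameters:

* one *weight* per active pixel, namely $m_i$ on $\mathcal C$ and $q_i$ on $\mathcal S$;
* the angle at each starting pixel;
* the value of $u$ at each free node.

By (3.8) there are $M$ of them. We claim that they determine a point of $\Sigma$ up to finitely many choices. Here and below, "known" means known up to finitely many choices.

The weights give $m$, and then (3.6) gives the tied normals. Proceed by induction on the level. Suppose $u$ is known at levels at most $\ell$, and the active normals are known at levels below $\ell$. Then $w_i$ is known for each curved pixel of level $\ell$. Indeed, each of its lower neighbors in $P$ is either tied or an active pixel of level $\ell-1$. A lower neighbor reached by periodic wrapping lies outside $P_0$ and cannot be active.

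Consider a run of level $\ell$. At its starting pixel, (3.7) gives $g_i$, and therefore $u$ at both upper nodes. An adjacent pixel $i'$ of the run shares one of these nodes, so one component of $g_{i'}$ is known. Lemma 3.4 then gives $\theta_{i'}$, and (3.7) gives the other component. Continuing in both directions determines the whole run. Every node of level $\ell+1$ is free or an upper node of such a run. This completes the induction.

Now suppose $x_iy_i=0$ or $\gamma'_{i,2}(\theta_i)=0$ at a given pixel $i$, and start its run at $i$. When the induction reaches $i$, the curve $\gamma_i$ is known, and only finitely many angles satisfy either condition. That starting angle can thus be omitted, leaving $M-1$ parameters. ∎

**Lemma 3.6.** *For generic $f$, the Hessian $\nabla^2F_0$ is invertible at every critical point with $\mathcal A\subset P_0$.*

*Proof.* We first show that the equations (3.4) have independent gradients at each point of $\Sigma\setminus\Sigma_0$. Let $\xi\in\mathbb R^{\mathcal V}$ be the coefficients of a linear dependence among them. Write $\delta$ for the derivative in the direction $\xi$ of $\theta_{\mathcal V}$, with $u$ fixed. Since $\nabla_u\Phi=D^{\mathrm T}p$, symmetry of second derivatives gives

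$$D^{\mathrm T}\delta p=0,\qquad \delta(\partial_{\theta_j}\Phi)=0\quad(j\in\mathcal V).\tag{3.9}$$

*Step 1: if $\delta p=0$, then $\xi=0$.* For $i\in\mathcal A$ we have $\delta p_i=\delta q_i\,n_i+q_i\xi_in_i^\perp$. Thus $\delta p_i=0$ implies $\xi_i=\delta q_i=0$. If $i\in\mathcal C$, it further implies $\psi'(\kappa_i)\delta\kappa_i=0$, so $\delta\kappa_i=0$. At every pixel, therefore,

$$\delta p_i=0\quad\Longrightarrow\quad\delta m_i=0.\tag{3.10}$$

If $\delta p=0$, then (3.9) at a tied pixel reads $\xi_j\,n_j\cdot(Dm)_j=0$, and (3.6) gives $\xi_j=0$.

*Step 2: $\delta p=0$.* Suppose not. Among the pixels with $\delta p_i\ne0$, take those of highest level, and among them the pixel $i$ with the largest first coordinate. Then $\delta p$ vanishes at $i+e_1$, $i+e_2$, and $i+e_1-e_2$. The equation $D^{\mathrm T}\delta p=0$ at the node $i+e_1$ gives $\delta p_{i,1}=0$. By (3.10), $\delta m_{i+e_1}=\delta m_{i+e_2}=0$.

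Freeze these two moments and define a function of $(g_i,\theta_i,w_i)\in\mathbb R^4$ by

$$\Lambda=\tfrac12q_i^2+m_{i+e_1}x_i+m_{i+e_2}y_i.$$

Its gradient at our point is $(p_i,\partial_{\theta_i}\Phi,m_i)$. If $i\in\mathcal S$, then $\Lambda$ does not depend on $w_i$, and we set $\delta w_i=0$.

For $\zeta=(0,\xi_i,\delta w_i)$, equation (3.9) gives

$$\nabla^2\Lambda\,\zeta=(\delta p_i,\,0,\,\delta m_i).$$

Along the curve $(\gamma_i(\theta),\theta,w_i)$, the derivatives $\partial_{\theta_i}\Lambda=0$ and $\partial_{w_i}\Lambda=m_i$ are constant by construction. For $\zeta'=(\gamma_i'(\theta_i),1,0)$, the last two entries of $\nabla^2\Lambda\,\zeta'$ therefore vanish. By symmetry,

$$\gamma_i'(\theta_i)\cdot\delta p_i=\zeta'\cdot\nabla^2\Lambda\,\zeta=\zeta\cdot\nabla^2\Lambda\,\zeta'=0.$$

Since $\delta p_{i,1}=0$ and $\delta p_i\ne0$, we obtain $\gamma'_{i,2}(\theta_i)=0$. This is impossible outside $\Sigma_0$.

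*Step 3: conclusion.* By Steps 1 and 2, $\Sigma\setminus\Sigma_0$ is a smooth manifold of dimension $M$, or is empty. By Lemma 3.5 and Sard's theorem, a generic $f$ lies outside $\Psi(\Sigma_0)$ and is a regular value of $\Psi$ on this manifold. A vector in $\ker\nabla^2F_0$ is tangent to the manifold and is annihilated by $d\Psi$. It is therefore zero. ∎

**Lemma 3.7.** *For generic $f$, the following holds at every critical point with $\mathcal A\cup\mathcal W\subset P_0$. If $\mathcal W'\subset\mathcal W$ has at most one element, then $\partial_{\theta_{\mathcal L}}(\kappa_{\mathcal S},Q_{\mathcal W'})$ is surjective.*

*Proof.* By Lemma 3.5 we may assume $x_iy_i\ne0$ on $\mathcal A$. If surjectivity fails, there is a nonzero vector $\eta$ with

$$\nabla_{\theta_{\mathcal L}}\Big(\sum_{j\in\mathcal W'}\eta_jQ_j-\sum_{i\in\mathcal S}\eta_i\kappa_i\Big)=0.$$

Put $\mathcal S'=\{i\in\mathcal S:\eta_i\ne0\}$, and discard the element of $\mathcal W'$ if its coefficient is zero. Define $\tilde m_i=\eta_i$ on $\mathcal S'$, $\tilde m_j=\eta_j\psi'(\kappa_j)$ on $\mathcal W'$, and $\tilde m=0$ elsewhere. The relation becomes

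$$\begin{aligned}n_j^\perp\cdot(D\tilde m)_j&=0&&(j\in\mathcal L\setminus\mathcal W'),\\ n_j^\perp\cdot\big(\eta_jg_j+(D\tilde m)_j\big)&=0&&(j\in\mathcal L\cap\mathcal W').\end{aligned}\tag{3.11}$$

Fix $\mathcal S'$, $\mathcal W'$, and whether $\kappa_j=0$ on $\mathcal W'$. There are finitely many cases. We repeat the count of Lemma 3.5 with $K=\mathcal A\cup\mathcal W'$ and the following weights:

* $m_i$ on $\mathcal C$, $q_i$ on $\mathcal S\setminus\mathcal S'$, and $\eta_i$ on $\mathcal S'$;
* on $\mathcal W'$, the number $\tilde m_j$ if $\kappa_j\ne0$, and $\eta_j$ otherwise.

The weights determine $m$, $\tilde m$, and the tied normals. Three points in the induction need checking.

*The value $w_i$ is known whenever $\tilde m_i\ne0$.* The only new case is a lower neighbor $j\in\mathcal L\setminus\mathcal W'$. There $\tilde m_j=0$, so $(D\tilde m)_j\ne0$, and (3.11) determines $n_j$ up to sign.

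*Pixels $i\in\mathcal S'$.* The equation $\kappa_i=0$ leaves at most two choices for $n_i$. We regard (3.7) as a curve with parameter $q_i$, which replaces the angle. Since $x_iy_i\ne0$, each component has the form $A_1q_i+A_0+A_{-1}/q_i$ with $A_1\ne0$. It takes every value finitely often, as the induction requires.

*The pixel $j\in\mathcal W'$.* Start its run at $j$. If $j$ is tied, then $n_j$ is known, and we take $g_j\cdot n_j^\perp$ as the parameter of the run. If $j$ is loose, we take $\theta_j$. Then $\kappa_j$ and $\eta_j$ are known, and (3.11) gives $g_j\cdot n_j^\perp$. In both cases $Q_j=0$ gives $g_j\cdot n_j=\psi(\kappa_j)$. Thus one parameter determines $n_j$ and $g_j$.

By (3.8), $M$ parameters determine $(u,n_{\mathcal V})$ up to finitely many choices. But we may rescale $\eta$ so that a prescribed weight on $\mathcal S'\cup\mathcal W'$ equals $1$. The corresponding subset of $\Sigma$ therefore has dimension at most $M-1$, and it is avoided for generic $f$. ∎

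We can now prove the main result.

**Theorem 1.** *Fix $N\ge3$, $a,b,\alpha>0$, and either boundary condition. For all $f$ outside a semialgebraic set of measure zero, every HALM sequence satisfying (3.2) converges to a critical point $z^*=(u^*,n^*,q^*)$, and the following statements hold.*

1. *The image $u^*$ belongs to a finite set that does not depend on the starting point or the step sizes. For large $k$ we have $\|u^k-u^*\|\le C\|z^k-z^{k-1}\|$, and hence*
$$\sum_k\|u^k-u^*\|<\infty.$$
2. *If $z^*$ is planar, as it always is under the Neumann condition, then it is either a strict saddle or a local minimizer with no threshold pixel. In the second case, $q^k$ has the same support as $q^*$ for large $k$.*
3. *If $z^*$ is planar and has at most one threshold pixel, there are $C>0$ and $\rho\in(0,1)$ with*
$$\|z^k-z^*\|\le C\rho^k,\qquad 0\le E(z^k)-E(z^*)\le C\rho^{2k}.\tag{3.12}$$
*In particular, (3.12) holds at every planar limit that is not a strict saddle.*

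*Proof.* Exclude the exceptional sets of Lemmas 3.2, 3.6, and 3.7. In the periodic case exclude their cyclic shifts as well. Convergence and finite length follow from Lemma 3.1.

(1) By Lemma 3.2, $u$ is locally constant on the critical set. This set is semialgebraic and so has finitely many connected components. The error bound follows from Lemma 3.2 and (3.3).

(2) After a shift, $\mathcal A\cup\mathcal W\subset P_0$. Suppose $j\in\mathcal W$. Lemma 3.7 provides a smooth curve $\theta_{\mathcal L}(t)$ along which $\kappa_{\mathcal S}=0$ and $Q_j=t$, with $(u,\theta_{\mathcal V})$ fixed. The values $Q_{\mathcal A}$ are constant along this curve. Hence $F\le E(z^*)-\alpha t^2/2$ for small $t\ge0$, and $z^*$ is a strict saddle.

If $\mathcal W=\emptyset$, the alternative follows from Lemmas 3.3, 3.6, and 3.7. The support of $q^k=Q_+(u^k,n^k)$ is then eventually constant, because no $Q_i$ vanishes at the limit.

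(3) The same three lemmas give (3.5). Put $e_k=E(z^k)-E(z^*)\ge0$. For large $k$, (3.5) and (3.3) give

$$e_{k+1}\le C\|z^{k+1}-z^k\|^2\le C'(e_k-e_{k+1}).$$

Thus $e_{k+1}\le\rho^2e_k$ with $\rho^2=C'/(1+C')$. Summing $\|z^{l+1}-z^l\|\le C\sqrt{e_l}$ over $l\ge k$ proves (3.12). ∎

## 4. Extensions

### 4.1. A fixed offset in the penalty term

For $h\in(\mathbb R^2)^P$, replace the penalty in (2.1) by

$$\frac\alpha2\|Du+h-qn\|^2.$$

Up to a constant, the resulting energy is the augmented Lagrangian with fixed multiplier $\alpha h$. In the $u$-step of (3.1), $q^kn^k$ becomes $q^kn^k-h$, and elsewhere $g=Du+h$. The matrix in the $u$-step is unchanged, so the periodic problem is still solved by FFT. Lemmas 3.1 and 3.3 hold with the same proofs.

The offset does not act on a normal where $q_i=0$. Critical points can therefore remain nonisolated, and [11] still does not apply.

**Theorem 2.** *Fix either boundary condition and any $f\in\mathbb R^M$. For almost every $h$, every HALM sequence with offset $h$ and step sizes (3.2) satisfies (3.12). Its limit is a strict saddle or a local minimizer with no threshold pixel.*

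*Proof.* It suffices to verify the hypotheses of Lemma 3.3 at every critical point. We first do so for almost every pair $(f,h)$, treating $u$ and $g$ as independent variables. Fix $\mathcal C,\mathcal S,\mathcal W$.

*Step 1: $\partial_{\theta_{\mathcal L}}\kappa_{\mathcal S}$ is surjective.* Otherwise some nonzero $\eta$ supported in $\mathcal S$ satisfies $n_j^\perp\cdot(D\eta)_j=0$ on $\mathcal L$. Each equation involves only $\eta_{j+e_1}$ and $\eta_{j+e_2}$. We may therefore restrict $\eta$ to one level, taken modulo $N$ in the periodic case. No pixel of its support $\mathcal S'$ then has a lower neighbor in $\mathcal S'$.

Normalize one entry of $\eta$ to $1$. Take as parameters its other entries, together with

$$u,\qquad g_{P\setminus\mathcal A},\qquad m_{\mathcal C},\qquad q_{\mathcal S},\qquad \theta_{\mathcal A\setminus\mathcal S'}.$$

There are $M+2|P|-1$ of them. Up to finitely many choices, they determine in turn:

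* the tied normals, and the loose normals at lower neighbors of $\mathcal S'$;
* the normals on $\mathcal S'$, from $\kappa_{\mathcal S'}=0$;
* the values $q_i=m_i/\psi'(\kappa_i)$ on $\mathcal C$, and then $g_{\mathcal A}$ by (3.7);
* the data $h=g-Du$ and $f=u+\alpha D^{\mathrm T}(g-p)$.

These pairs $(f,h)$ form a null set.

*Step 2: transversality.* Consider

$$\Xi(u,\theta;f,h)=\big(\nabla_uF_0,\ \nabla_{\theta_{\mathcal V}}F_0,\ \kappa_{\mathcal S},\ Q_{\mathcal W}\big)$$

on the open set where $q_{\mathcal A}>0$, $\kappa_i\ne0$ on $\mathcal C$, and $\partial_{\theta_{\mathcal L}}\kappa_{\mathcal S}$ is surjective. We claim that its full derivative is surjective at each zero. Use the variables $(u,\theta,f,g)$.

The derivative of $\nabla_{\theta_{\mathcal V}}\Phi$ in $(g_{\mathcal A},\theta_{\mathcal V})$ is surjective. Indeed, $\nabla_g\Phi=p$, so a linear dependence has $\delta p=0$ and vanishes by Step 1 of Lemma 3.6. We can then adjust $\kappa_{\mathcal S}$ using $\theta_{\mathcal L}$, next $Q_{\mathcal W}$ using $g_{\mathcal W}$, and finally $\nabla_uF_0$ using $f$. No adjustment changes the components treated before it. This proves the claim.

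By the parametric form of Sard's theorem, for almost every $(f,h)$ the derivative of $\Xi$ in $(u,\theta)$ is surjective at each zero. That derivative is

$$\begin{pmatrix}\nabla^2F_0&0\\ *&\partial_{\theta_{\mathcal L}}(\kappa_{\mathcal S},Q_{\mathcal W})\end{pmatrix}.$$

Its square upper block is therefore invertible, and its lower right block is surjective.

*Step 3: fixed $f$.* The substitution $(u,f,h)\mapsto(u+v,f+v,h-Dv)$ preserves the energy. The exceptional sets of offsets for different $f$ are thus translates of one another. By Fubini's theorem, all of them are null. ∎

### 4.2. Total rotation variation

HALM is also applied in [14] to the total rotation variation (TRV) model, in which $\phi(\kappa)=\sqrt{a+b\kappa^2}$. Theorems 1 and 2 hold for this model too.

Outside Lemma 3.4, the proofs use only the following properties of $\phi$, all of which TRV has:

* $\phi$ is analytic and semialgebraic, with $\inf\phi>0$ and $\phi''$ bounded;
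* $\phi'$ vanishes exactly at $0$, and $\phi''(0)>0$.

In Lemma 3.4, continue $\gamma_i$ toward $\theta_*$ along a path avoiding the discrete set of its poles and branch points. On either branch, $\psi\to\pm\sqrt a/\alpha$ and $\psi'\to0$. The same term is therefore unbounded.

## 5. An example of slow convergence

We return to the EE model without offset. The exceptional set in Theorem 1 cannot be removed, even at planar local minimizers.

**Proposition 5.1.** *For every $N\ge3$, $a,b,\alpha>0$, and either boundary condition, there are an image $f$ and a planar local minimizer $z^*$, with no threshold pixel, having the following property. Fix the constants in (3.2). For each small $\epsilon>0$, there is a starting point with $\|z^0-z^*\|\le C\epsilon$ from which HALM converges to $z^*$, but not linearly, and*

$$\|z^k-z^*\|\ge c\epsilon\qquad\text{for all }k\le c\,\epsilon^{-2^{N-2}}.$$

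*Proof.* *Construction.* Put $l=N-2$ and

$$j_r=(r+1,N-1-r)\quad(0\le r\le l),\qquad i_r=j_{r-1}+e_1=j_r+e_2\quad(1\le r\le l).$$

Let $n^*=e_1$ at these pixels, except that $n^*_{i_l}=(1,-1)/\sqrt2$ and $n^*_{j_l}=-e_2$. Then every $\kappa_{i_r}$ vanishes.

Choose $u^*$ with $g_{i_r}=(1+\psi(0))n^*_{i_r}$. This is possible because the grid edges involved form a path. The values $u^*_{j_r}$ are still unassigned, and we choose them so that $g_{j_r}\cdot n^*_{j_r}=0$. Complete $u^*$ arbitrarily, and choose all other normals with $g_j\cdot n_j^*\le0$.

Then $Q=1$ on $\mathcal A=\{i_1,\dots,i_l\}$ and $Q<0$ elsewhere. Put $q^*=Q_+$ and $f=u^*+\alpha D^{\mathrm T}(Du^*-q^*n^*)$. Near $(u^*,n^*)$,

$$F=H(u)+\frac\alpha2\sum_{i\in\mathcal A}\Big((|g_i|-\psi(0))^2-Q_i^2\Big),$$

where

$$H(u)=\tfrac12\|u-f\|^2+\tfrac\alpha2\sum_{j\notin\mathcal A}|g_j|^2+\alpha\psi(0)\sum_{i\in\mathcal A}|g_i|+\text{const}.$$

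The function $H$ is strongly convex, smooth near $u^*$, and minimized at $u^*$. Factoring the differences of squares gives, up to positive constants on both sides,

$$F-E(z^*)\asymp\|u-u^*\|^2+\sum_{i\in\mathcal A}\big(|g_i|-g_i\cdot n_i+\kappa_i^2\big).\tag{5.1}$$

In particular, $z^*$ is a local minimizer.

*Convergence.* Let $\mathcal I$ consist of the feasible triples with $q=Q_+$ and with $n_j=n_j^*$ outside $\mathcal A\cup\{j_0,\dots,j_{l-1}\}$. Where $q_j=0$, the normal update is $\operatorname{Proj}(n_j+\tau_k\alpha(Dm)_j)$. Near $z^*$, the vector $(Dm)_j$ is zero at the prescribed normals, except at $j_l$, where it is small and parallel to $e_2$. Hence HALM preserves $\mathcal I$ near $z^*$.

For points of $\mathcal I$ with $u=u^*$ and $n_{\mathcal A}=n^*_{\mathcal A}$,

$$\kappa_{i_r}=1-\cos\theta_{j_{r-1}}-\sin\theta_{j_r}\quad(r<l),\qquad \kappa_{i_l}=1-\cos\theta_{j_{l-1}}.\tag{5.2}$$

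For small angles, these all vanish only if $\theta_{j_0}=\dots=\theta_{j_{l-1}}=0$. By (5.1), $z^*$ is a strict local minimizer on $\mathcal I$.

The HALM map fixes $z^*$ and is continuous there, uniformly for $\tau_k\le1/\sigma$. Since the energy decreases, a sequence starting in $\mathcal I$ close enough to $z^*$ stays in any prescribed neighborhood. By Sard's theorem $F$ has finitely many critical values, so the limit of such a sequence has energy $E(z^*)$. The limit is therefore $z^*$.

*Slow rate.* Start in $\mathcal I$ with $u^0=u^*$, $n^0_{\mathcal A}=n^*_{\mathcal A}$, and

$$\theta_{j_0}=\epsilon,\qquad \theta_{j_r}=\arcsin(1-\cos\theta_{j_{r-1}})\quad(1\le r<l).$$

By (5.2), only $\kappa_{i_l}$ is nonzero on $\mathcal A$, and it is $O(\epsilon^{2^l})$. Monotonicity of the energy and (5.1) give $|m^k_{i_1}|\le C\epsilon^{2^l}$ for all $k$. Also $m^k_{i_1}\to0$.

Since $(Dm^k)_{j_0}=(m^k_{i_1},0)$, the numbers $t_k=\tan\theta^k_{j_0}$ satisfy

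$$t_{k+1}=\frac{t_k}{1+\tau_k\alpha m^k_{i_1}/\cos\theta^k_{j_0}}.$$

Thus $t_k>0$ and $t_{k+1}/t_k\to1$, which excludes linear convergence. Moreover, $t_k\ge t_0(1+C\epsilon^{2^l})^{-k}\ge t_0/2$ for $k\le c\,\epsilon^{-2^l}$. ∎

## 6. Conclusions

For almost every image, HALM has summable image errors and converges linearly at every planar local minimizer. A small random offset makes the linear rate hold from every starting point under both boundary conditions. The same results apply to the TRV model. Without genericity, convergence can be sublinear, and the degeneracy can grow exponentially with the grid size.

The contraction factor depends on the data and the limit, and we give no explicit bound for it. We also do not prove that HALM avoids strict saddles. It remains open whether Theorem 1(3) extends, without an offset, to nonplanar periodic limits and to strict saddles with several threshold pixels.
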